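# The Complexity of Testing Whether a Simple Game Is Nearly Weighted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a simple game is weighted can be decided in polynomial time from the list of its winning, losing, minimal winning or maximal losing coalitions. We ask how much of this survives when the weights only have to be approximately right. The error is measured by the critical threshold value $\alpha$: the least bound on the weights of the losing coalitions when every winning coalition must weigh at least 1. We first show that roughly weighted games, and games with $\alpha\le 1$, can be recognized in polynomial time from all four lists. For every fixed rational $a>1$, testing $\alpha\le a$ is co-NP-complete from the minimal winning and from the maximal losing coalitions. We then show that these two lists behave differently under approximation. From the minimal winning coalitions of games with bounded $\alpha$, the value $\alpha$ can be approximated within $2+\varepsilon$ in polynomial time, for every fixed $\varepsilon>0$, while the factor $2-\varepsilon$ is NP-hard already when $\alpha\le 3$. From the maximal losing coalitions, every constant factor is NP-hard, even when $\alpha$ is bounded by a constant depending on that factor.

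## 1 Introduction

A voting rule is easiest to explain when it is given by weights and a quota. Many rules have no such description, and several relaxations have been studied. In a *roughly weighted* game [15,10], the coalitions whose weight equals the quota may win or lose. More generally, Gvozdeva, Hemaspaandra and Slinko [9] and Freixas and Kurz [5] allow an interval $[1,a]$ in which the weights do not decide the outcome. The least possible $a$ is the *critical threshold value* $\alpha$ of the game. A game is weighted exactly when $\alpha<1$.

Freixas, Molinero, Olsen and Serna [6] classified several problems on simple games according to the list that describes the game: the winning coalitions $W$, the losing ones $L$, the minimal winning ones $W^m$, or the maximal losing ones $L^M$. They showed that passing from $W^m$ to $L^M$ can take exponential time. They also showed, using [11,14], that weightedness can be tested in polynomial time from either list, although the natural linear program uses both. The two facts are compatible because the two lists of a weighted game have polynomially related sizes [14].

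This explanation fails as soon as ties are allowed. Take the example of [6, Lemma 5] and add a veto player $0$, so that
$$W^m=\{\{0,2i-1,2i\}: 1\le i\le k\}.$$
Giving all the weight to player $0$ shows that $\alpha\le 1$, and yet $|L^M|=2^k+1$. It is therefore natural to ask whether the weightedness test can tolerate any error, and whether the two lists remain equally useful when it must.

The closest earlier work is by Hof, Kern, Kurz, Pashkovich and Paulusma [12]. Their algorithmic results concern games in which every minimal winning coalition has two players. For such games they test $\alpha\le a$ in polynomial time for fixed $a$. They also prove that computing $\alpha$ is NP-hard, by a reduction in which $\alpha$ is unbounded. For general games given by $W^m$ or $L^M$, we know of no earlier classification of the test $\alpha\le a$ for any fixed $a\ge1$, nor of rough weightedness.

Our first goal is to classify these tests. The second is to determine how well $\alpha$ can be approximated when it is bounded, that is, when the game is in fact close to being weighted. Tables 1 and 2 summarize the results. There, IsRough$(a)$ asks whether $\alpha\le a$, and Gap$(a,b)$ asks to distinguish $\alpha\le a$ from $\alpha>b$, for fixed rationals $a\le b$. The row IsWeighted is from [6], and the entries for $W$ and $L$ follow at once from that paper.

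| Input → | $(N,W)$ | $(N,L)$ | $(N,W^m)$ | $(N,L^M)$ |
|---|---|---|---|---|
| IsWeighted | P | P | P | P |
| IsRoughlyWeighted | P | P | P | P |
| IsRough$(a)$, $a\le1$ | P | P | P | P |
| IsRough$(a)$, $a>1$ | P | P | co-NPC | co-NPC |
| Gap$(a,b)$, $a>1$, $b<a+\lceil a\rceil-1$ | P | P | co-NP-hard | co-NP-hard |
| Gap$(a,b)$, $a>1$, $b>2a$ | P | P | P | co-NP-hard |

**Table 1.** Complexity of testing closeness to weighted games.

| Input | Factor in polynomial time | NP-hard factor |
|---|---|---|
| $(N,W^m)$ | $2+\varepsilon$, for bounded $\alpha$ | $2-\varepsilon$, even for $\alpha\le3$ |
| $(N,L^M)$ | $O(\log 2m)$ | every constant $\rho$, even for $\alpha=O(\rho)$ |

**Table 2.** Approximating $\alpha$ from a list of $m$ coalitions, for fixed $\varepsilon\in(0,1)$.

For the form $(N,W^m)$ we also prove a finer statement. If the fractional part of $a>1$ lies in $(0,\frac12]$, then Gap$(a,b)$ changes from co-NP-hard to polynomial at $b=a+\lfloor a\rfloor$.

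The factor 2 comes from dividing the players into heavy and light ones. When $\alpha$ is bounded, only polynomially many coalitions of heavy players matter, and almost all the weight of the light players fits in one losing coalition. Each part can thus be controlled separately. The hard question is whether one losing coalition can be large in both parts.

## 2 Recognizing roughly weighted games

We begin with the definitions; see [15] for background.

**Definition 1.** A *simple game* $\Gamma=(N,W)$ consists of the players $N=\{1,\dots,n\}$ and a family $W$ of *winning* coalitions that is closed under supersets, contains $N$ and does not contain $\emptyset$. The remaining coalitions are *losing* and form the family $L$.

A game is in *winning*, *losing*, *minimal winning* or *maximal losing form* when it is given by $N$ and a list of $W$, $L$, $W^m$ or $L^M$. The number of listed coalitions is denoted by $m$. We write $p(S)=\sum_{i\in S}p_i$.

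**Definition 2.** A game is *roughly weighted* if there are nonnegative numbers $q,w_1,\dots,w_n$, not all zero, with $w(S)\ge q$ for $S\in W$ and $w(S)\le q$ for $S\in L$.

**Definition 3.** A vector $p\in[0,1]^n$ is *admissible* if $p(S)\ge1$ for all $S\in W$. Put $\lambda(p)=\max_{S\in L}p(S)$. The *critical threshold value* $\alpha$ is the minimum of $\lambda(p)$ over all admissible $p$.

The restriction $p_i\le1$ does not affect $\alpha$, since a larger weight can be lowered to 1. Thus $\alpha\le a$ if and only if the polytope
$$P_a=\{p\in[0,1]^n:\ p(S)\ge1\ \text{ for } S\in W,\quad p(S)\le a\ \text{ for } S\in L\}$$
is nonempty. We consider the following problems, where $0\le a\le b$ are fixed rationals.

Name: IsRoughlyWeighted
Input: A simple game $\Gamma$.
Question: Is $\Gamma$ roughly weighted?

Name: Gap$(a,b)$
Input: A simple game $\Gamma$ with $\alpha\le a$ or $\alpha>b$.
Question: Is $\alpha\le a$?

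IsRough$(a)$ is the problem Gap$(a,a)$, which involves no promise. To *approximate $\alpha$ within $\rho$* means to output a number $z$ with $\alpha\le z\le\rho\alpha$.

In winning or losing form, both $W^m$ and $L^M$ can be computed in polynomial time [6, Lemma 4]. Then $\alpha$ is the value of a linear program of polynomial size.

For the other two forms we use the ellipsoid method, as follows [7, Section 6.4]. Suppose that a polytope is defined by inequalities of encoding length at most $\varphi$. Suppose that a *separation oracle* returns, for each rational point outside the polytope, a violated one of these inequalities, and accepts each point inside. Then, in oracle time polynomial in $\varphi$ and the dimension, we can determine that the polytope is empty or find a point of it minimizing a given linear function.

Given a family $F$ of sets, we call a set *$F$-free* if it contains no member of $F$. For example, the losing coalitions are the $W^m$-free sets. The next lemma provides our oracle. Its counting step is in the spirit of Peled and Simeone [14], but $F$ need not be regular.

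**Lemma 1.** *Let $F$ be a family of $m$ nonempty subsets of $N$. Let $w\ge0$ and $q$ be rational, with $w(E)\ge q$ for every $E\in F$. In polynomial time we can find an $F$-free set of weight greater than $q$, or determine that there is none.*

*Proof.* If $q<0$, return $\emptyset$. If $w(N)\le q$, there is no such set. Assume $0\le q<w(N)$ and $w_1\ge\dots\ge w_n$.

Call $T$ *critical* if $w(T)>q$ and $w(T\setminus\{i\})\le q$ for all $i\in T$. It suffices to look for an $F$-free critical set. All members of a critical set have positive weight. If a critical set $T$ contains $E\in F$ and $i\in T\setminus E$, then
$$q\le w(E)\le w(T\setminus\{i\})\le q,$$
and hence $T=E\cup\{i\}$. Therefore at most $m(n+1)$ critical sets fail to be $F$-free.

For $0\le j<n$, let
$$A_j=\{S\subseteq\{1,\dots,j\}:\ w(S)\le q<w(S)+w_{j+1}+\dots+w_n\}.$$
For $S\in A_j$, form $T_j(S)$ by adding $j+1,j+2,\dots$ to $S$ until the weight first exceeds $q$. This set is critical, because the last player added is a lightest member. The map $T_j$ is injective, because $T_j(S)\cap\{1,\dots,j\}=S$. Moreover, every critical set $T$ equals $T_j(T\setminus\{j+1\})$, where $j+1=\max T$.

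We have $A_0=\{\emptyset\}$, and $S\in A_{j+1}$ implies $S\setminus\{j+1\}\in A_j$. So $A_{j+1}$ is obtained by examining $2|A_j|$ candidates. For $j=0,1,\dots,n-1$, compute $A_j$, and stop if some $T_j(S)$ is $F$-free. Whenever we do not stop, $|A_j|\le m(n+1)$. The procedure is therefore polynomial, and if it finds nothing it has examined every critical set. □

**Theorem 1.** *In each of the four forms, we can decide in polynomial time whether $\alpha\le1$ and, if so, compute $\alpha$ and an admissible $p$ with $\lambda(p)=\alpha$. The* IsRoughlyWeighted *problem belongs to* P *in each of the four forms.*

*Proof.* For the first claim only the forms $W^m$ and $L^M$ remain. We minimize $z$ over the polytope $\{(p,z):0\le z\le1,\ p\in P_z\}$. The separation oracle first checks the bounds on $p$ and $z$.

- In minimal winning form, it checks $p(E)\ge1$ for all $E\in W^m$. If these inequalities hold, Lemma 1 applies with $F=W^m$, $w=p$ and $q=z$. It finds a losing coalition of weight greater than $z$ if there is one.
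- In maximal losing form, it checks $p(S)\le z$ for all $S\in L^M$. If these inequalities hold, Lemma 1 applies with $F=\{N\setminus S:S\in L^M\}$, $w=p$ and $q=p(N)-1$. A set $T$ is $F$-free iff $N\setminus T$ wins, and $p(T)>q$ iff $p(N\setminus T)<1$. So we find a winning coalition of weight less than 1 if there is one.

For the second claim, Definition 2 can be satisfied with $q>0$ iff $\alpha\le1$. It can be satisfied with $q=0$ iff some player belongs to no losing coalition, that is, iff some singleton wins. This is easily checked in every form. □

## 3 Problems on games in minimal winning form

In this section $m=|W^m|$ and $t=\lceil\log_2(2m)\rceil$.

### 3.1 Approximating the critical threshold value

For $a>1$ we replace exact separation by a weaker procedure. A *test for $P_a$* receives a rational vector $p$ and either returns a defining inequality of $P_a$ that $p$ violates, or *accepts* $p$. It may accept points outside $P_a$. The following use of the ellipsoid method is standard in approximation algorithms; see for instance [2].

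**Lemma 2.** *Given a test for $P_a$, in oracle time polynomial in $n$ and the encoding length of $a$ we can find an accepted vector or conclude that $\alpha>a$.*

*Proof.* Run the ellipsoid method with the test as its oracle, and stop at the first accepted vector. If none appears, all answers agree with those of a true separation oracle, so the output is correct. It is either the statement that $P_a$ is empty, or a point of $P_a$, which the test must accept. □

We also need the alteration method, derandomized by conditional expectations [1].

**Lemma 3.** *Let $F$ be a family of at most $m$ nonempty subsets of a finite set $X$. Let $\mu\ge 0$, $p\in[0,\mu]^X$ and $\pi\in[0,1]^X$ be rational, with $\prod_{i\in E}\pi_i\le1/m$ for all $E\in F$. In polynomial time we can find an $F$-free set $R\subseteq X$ with*
$$p(R)\ge\sum_{i\in X}\pi_ip_i-\mu .$$

*Proof.* The function
$$\Phi(x)=\sum_{i\in X}p_ix_i-\mu\sum_{E\in F}\prod_{i\in E}x_i$$
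is affine in each variable, and $\Phi(\pi)\ge\sum_i\pi_ip_i-\mu$. Round the coordinates of $\pi$ to 0 or 1, one at a time, without decreasing $\Phi$. Let $x$ be the result and $R_0$ its support. For each $E\in F$ contained in $R_0$, delete one member of $E$. The remaining set is $F$-free and has weight at least $\Phi(x)$. □

Given an admissible $p$ and numbers $a\ge1$ and $\delta>0$, put
$$H=\{i\in N:p_i>\delta\},\qquad \mathcal H=\{T\subseteq H:p(T)\le a\},\qquad \ell=p(N\setminus H).$$
The players in $H$ are *heavy* and the others are *light*. We shall need $\delta$ of order $1/\log m$, for which the obvious bound $|\mathcal H|\le(n+1)^{a/\delta}$ is not polynomial. The next lemma replaces the base $n+1$ by a constant. In Lemmas 4 and 5 all numbers are rational, and running times omit a factor polynomial in the input length.

**Lemma 4.** *Let $p$ be admissible, $a\ge1$ and $0<\delta\le1/t$. In time $2^{O(a/\delta)}$ we can either find a losing coalition of weight greater than $a$, or list $\mathcal H$ and conclude that $|\mathcal H|\le2^{5a/\delta}$ and that every losing subset of $H$ belongs to $\mathcal H$.*

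*Proof.* Put $\pi_i=2^{-\lceil tp_i\rceil}$. Since $p$ is admissible, $\prod_{i\in E}\pi_i\le2^{-t}\le1/m$ for every $E\in W^m$. Lemma 3, with $\mu=1$, gives a losing coalition of weight at least $\sum_i\pi_ip_i-1$. If its weight exceeds $a$, we return it. Otherwise $\sum_i\pi_ip_i\le a+1\le2a$, and hence
$$\sum_{i\in H}\pi_i\le 2a/\delta .$$

Every $T\in\mathcal H$ has at most $a/\delta$ members, so
$$\sum_{i\in T}\lceil tp_i\rceil\le ta+|T|\le2a/\delta .$$
It follows that
$$|\mathcal H|\,2^{-2a/\delta}\le\sum_{T\subseteq H}\prod_{i\in T}\pi_i=\prod_{i\in H}(1+\pi_i)\le e^{2a/\delta}\le2^{3a/\delta}.$$

The family $\mathcal H$ is closed under subsets, so we can list it by adding one player at a time. We then examine all the sets $T\cup\{i\}$ with $T\in\mathcal H$, $i\in H$ and $p(T\cup\{i\})>a$. If one of them loses, we return it. Otherwise every subset of $H$ of weight greater than $a$ wins, since it contains one of these sets. □

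Now we bound the total weight of the light players.

**Lemma 5.** *Let $p$ be admissible, $a\ge1$, $0<\gamma\le\frac12$, $0<\eta\le1$ and $\delta=\gamma\eta/t$. In time $(2m)^{O(a/(\gamma\eta))}$ we can either find a losing coalition of weight greater than $a$, or conclude that*

(i) *$p(S\cap H)\le a$ for every losing coalition $S$, and*

(ii) *$p(T)+\ell\le(1+4\gamma)a$ for every $T\subseteq H$ with $p(T)\le1-\eta$.*

*Proof.* Apply Lemma 4. Its running time is as required, because $2^t<4m$. If it returns no coalition, then (i) holds, and all the sets $T$ in (ii) appear in the list $\mathcal H$.

For each such $T$, consider the family
$$F_T=\{E\setminus H:\ E\in W^m,\ E\cap H\subseteq T\}.$$
Each member of $F_T$ has weight at least $\eta$, and so has at least $\eta/\delta=t/\gamma$ players. As $(1-\gamma)^{t/\gamma}\le e^{-t}\le1/m$, Lemma 3 applies with $X=N\setminus H$, $\pi_i=1-\gamma$ and $\mu=\delta$. It gives an $F_T$-free set $R_T$ of light players with $p(R_T)\ge(1-\gamma)\ell-\delta$. The coalition $T\cup R_T$ contains no member of $W^m$, so it loses. If its weight exceeds $a$, we return it.

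If this never happens then, since $\delta\le\gamma$, all these sets $T$ satisfy
$$p(T)+(1-\gamma)\ell\le a+\gamma .$$
Taking $T=\emptyset$ gives $\ell\le2a+1\le3a$. Therefore $p(T)+\ell\le a+\gamma+3\gamma a\le(1+4\gamma)a$. □

Lemma 5 yields a test for $P_a$. We check admissibility on the list $W^m$, run the procedure of the lemma, and accept if no violated inequality has been found.

**Theorem 2.** *Given a game in minimal winning form and $\varepsilon\in(0,1]$, we can compute an admissible vector $p$ and a number $z$ with*
$$\alpha\le\lambda(p)\le z\le(2+\varepsilon)\alpha$$
*in deterministic time $n^{O(1)}(2m)^{O((1+\alpha)/\varepsilon)}$. In particular, the time is polynomial when $\varepsilon$ is fixed and $\alpha$ is bounded.*

*Proof.* By Theorem 1 we may assume $\alpha>1$. Use the test with $\eta=1$ and $\gamma=1/\lceil8/\varepsilon\rceil$. Suppose that it accepts $p$. By (i), and by (ii) with $T=\emptyset$, every losing coalition $S$ satisfies
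$$p(S)\le p(S\cap H)+\ell\le(2+4\gamma)a .$$

Apply Lemma 2 for $a=(1+\gamma)^j$, $j=1,2,\dots$, until a vector $p$ is accepted. This happens at the latest when $a$ first reaches or exceeds $\alpha$. So every value tried satisfies $a\le(1+\gamma)\alpha$. Output $p$ and $z=(2+4\gamma)a$. Then
$$z\le(2+4\gamma)(1+\gamma)\alpha\le(2+8\gamma)\alpha\le(2+\varepsilon)\alpha .$$
There are $O((1+\log\alpha)/\varepsilon)$ rounds, and the time bound follows from Lemmas 2 and 5. □

Using (ii) for nonempty sets gives a more precise result.

**Theorem 3.** *Let $a\ge1$ and $b>\max\{a+\lfloor a\rfloor,\ 2a-\frac12\}$ be fixed rationals. Then* Gap$(a,b)$ *can be solved in polynomial time when the game is given in minimal winning form. This holds in particular whenever $b>2a$.*

*Proof.* Let $\beta$ be the maximum in the statement. Fix a positive rational $\gamma=\eta\le\frac12$ so small that
$$a<(1-\gamma)(\lfloor a\rfloor+1)\qquad\text{and}\qquad \beta+5\gamma a\le b .$$
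By Lemma 2, it suffices to show that $\lambda(p)\le b$ whenever the test accepts $p$.

Let $S$ be losing. Divide $S\cap H$ into the set $U$ of players of weight greater than $1-\gamma$ and the set $R$ of the others. By (i) we have $p(U)\le a$, so $|U|\le\lfloor a\rfloor$. Since all weights are at most 1, we get $p(U)\le\lfloor a\rfloor$. There are two cases.

- Suppose $p(R)\le1-\gamma$. Then (ii) gives
$$p(S)\le p(U)+p(R)+\ell\le\lfloor a\rfloor+(1+4\gamma)a\le b .$$
- Suppose $p(R)>1-\gamma$. Then some $T\subseteq R$ satisfies $(1-\gamma)/2\le p(T)\le1-\gamma$. Indeed, take a single player of weight at least $(1-\gamma)/2$ if there is one, and otherwise add players until that weight is first reached. By (i) and (ii),
$$p(S)\le a+\ell\le a+(1+4\gamma)a-\frac{1-\gamma}{2}\le2a-\frac12+5\gamma a\le b .$$

□

When all minimal winning coalitions are small, the light players can be discarded and the factor 2 disappears.

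**Proposition 1.** *Suppose that the game is given in minimal winning form and that every minimal winning coalition has at most $d$ players. For $\varepsilon\in(0,1]$, we can approximate $\alpha$ within $1+\varepsilon$ in time $n^{O(1)}\bigl(m\,2^{d/\varepsilon}\bigr)^{O(1+\alpha)}$. This is polynomial for fixed $\varepsilon$, bounded $\alpha$ and $d=O(\log(nm))$.*

*Proof.* Assume again $\alpha>1$. Put $\gamma=1/\lceil4/\varepsilon\rceil$ and $\delta=\min\{1/t,\gamma/d\}$. Accept an admissible $p$ when Lemma 4 returns no coalition. Every $E\in W^m$ satisfies $p(E\cap H)\ge1-d\delta\ge1-\gamma$. Hence the vector $p'$ given by $p'_i=\min\{1,p_i/(1-\gamma)\}$ on $H$, and by 0 elsewhere, is admissible. By Lemma 4, $\lambda(p')\le a/(1-\gamma)$. The search over $a$ from Theorem 2 now gives the factor $(1+\gamma)/(1-\gamma)\le1+4\gamma\le1+\varepsilon$. □

The exponent in these results must grow with $\alpha$ unless FPT = W[1]. Indeed, [12, Proposition 2] transforms a graph with independence number $k$ into a game with $d=2$ and $\alpha=k/2$, and Lin [13] proved that approximating the clique number within any constant is W[1]-hard.

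### 3.2 Hardness below the factor two

**Lemma 6.** *For every rational $a$,* IsRough$(a)$ *belongs to* co-NP *in each of the four forms.*

*Proof.* If $P_a$ is empty then, by Helly's theorem, at most $n+1$ of its defining inequalities are already inconsistent. The corresponding coalitions form a certificate. Their status can be checked from the given list, and the inconsistency by linear programming. □

Our reductions start from the following result.

**Theorem 4 (Guruswami and Lee [8]).** *For every integer $c\ge2$ and every $\sigma\in(0,1)$, there is a polynomial time transformation of Boolean formulas into $2c$-uniform hypergraphs $G$, with vertex set $V$, such that:*

- *if the formula is satisfiable, then $V$ can be partitioned into $c$ colour classes, each of which meets every edge;*
- *if it is unsatisfiable, then every subset of $V$ containing no edge has at most $\sigma|V|$ vertices.*

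We may assume that $G$ has an edge. An edgeless hypergraph can occur only in the first case, and can be replaced by a single edge.

**Theorem 5.** *Let $a$ and $b$ be rationals with $1<a\le b<a+\lceil a\rceil-1$. Then* Gap$(a,b)$ *is* co-NP*-hard when the game is given in minimal winning form, even for games with $\alpha\le a+\lceil a\rceil-1$.*

*Proof.* Put $k=\lceil a\rceil-1$, so that $1\le k<a$, and put $\sigma=(a-k)/a$. Write $a=r/s$ with integers $r>s\ge2$, not necessarily coprime. Since $b<a+k$, we can take $r$ and an integer $c\ge2$ so large that $\theta=k/r+1/c$ satisfies
$$\theta<1\qquad\text{and}\qquad k+(1-\theta)a>b .$$

Let $G$ be given by Theorem 4. The players are the vertices of $r$ disjoint copies $V_1,\dots,V_r$ of $G$, together with $k$ new players $h_1,\dots,h_k$. The minimal winning coalitions are:

(A) the sets $\{h_j\}\cup e$, for $1\le j\le k$ and every edge $e$ of every copy;

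(B) the sets $V_i\cup V_{i+1}\cup\dots\cup V_{i+s-1}$, for $1\le i\le r$, with indices modulo $r$.

Sets of the same type have the same size. A set of type (B) contains no $h_j$, and a set of type (A) meets only one copy. So no listed set contains another, and we have a game in minimal winning form. It is constructed in polynomial time.

Let $p^*$ give weight 1 to each $h_j$ and weight $1/(s|V|)$ to each vertex. This vector is admissible, and the vertices have total weight $r/s=a$. Hence $\alpha\le p^*(N)=a+k$ in all cases.

*The formula is unsatisfiable.* A losing coalition containing no $h_j$ has $p^*$-weight at most $a$. A losing coalition containing some $h_j$ contains no edge, so its $p^*$-weight is at most $k+\sigma a=a$. Thus $\alpha\le a$.

*The formula is satisfiable.* Let $p$ be any admissible vector, and put $y=p(V_1\cup\dots\cup V_r)$. Adding the $r$ inequalities for type (B) gives $sy\ge r$, that is, $y\ge a$. Some copy has weight at most $y/r$, and it contains an edge. The inequalities for type (A) then give $p_{h_j}\ge1-y/r$ for every $j$.

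Colour all copies with the same $c$ colours as in Theorem 4, and let $C$ be a lightest colour class in their union. Then $p(C)\le y/c$. The set $C$ meets every edge, and hence every minimal winning coalition. So $N\setminus C$ loses, and
$$\lambda(p)\ge p(N\setminus C)\ge k\Bigl(1-\frac yr\Bigr)+\Bigl(1-\frac1c\Bigr)y=k+(1-\theta)y\ge k+(1-\theta)a>b .$$
Thus $\alpha>b$. □

**Corollary 1.** *For games given in minimal winning form:*

(i) IsRough$(a)$ *is* co-NP*-complete for every rational $a>1$.*

(ii) *For every $\varepsilon\in(0,1)$, approximating $\alpha$ within $2-\varepsilon$ is* NP*-hard, even for games with $\alpha\le3$.*

(iii) *Let $1<a\le b$ be rationals with $0<a-\lfloor a\rfloor\le\frac12$. Then* Gap$(a,b)$ *is* co-NP*-hard if $b<a+\lfloor a\rfloor$, and can be solved in polynomial time if $b>a+\lfloor a\rfloor$.*

*Proof.* For (i), use Lemma 6 and Theorem 5 with $b=a$. For (ii), use Theorem 5 with $b=2$ and a rational $a$ satisfying $1<a\le2/(2-\varepsilon)$. The approximation is at most 2 when $\alpha\le a$, and exceeds 2 when $\alpha>2$. For (iii), the bounds of Theorems 3 and 5 both equal $a+\lfloor a\rfloor$. □

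## 4 Problems on games in maximal losing form

The *dual* of a game is the game whose winning coalitions are the complements of the losing coalitions of the original. Weightedness is preserved by duality, which is how [6] passes between the forms $W^m$ and $L^M$. The value $\alpha$ is not preserved, and Theorem 2 has no counterpart for $L^M$ unless P = NP.

**Theorem 6.** *For all rationals $1<a\le b$,* Gap$(a,b)$ *is* co-NP*-hard when the game is given in maximal losing form, even for games with $\alpha\le2b+4$.*

*Proof.* Apply Theorem 4 with $c=\lfloor b\rfloor+2$ and $\sigma=\min\{\frac12,1-\frac1a\}$. Let $N$ be the vertex set of $c$ disjoint copies of $G$, and let $L^M$ consist of the complements of the edges. These are proper subsets of $N$ of equal size, so they define a simple game. A coalition wins iff it meets every edge. In particular, the incidence vector of an edge is admissible, and $\alpha\le2c\le2b+4$.

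If the formula is unsatisfiable, every winning coalition has at least $(1-\sigma)n$ players, because its complement contains no edge. The constant vector $p_i=1/((1-\sigma)n)$ is admissible, and $\alpha\le p(N)=1/(1-\sigma)\le a$.

If the formula is satisfiable, the colour classes are $c$ disjoint winning coalitions. So every admissible $p$ has $p(N)\ge c$. There are also $c$ disjoint edges, one of which has weight at most $p(N)/c$. Its complement loses and has weight at least $(1-1/c)\,p(N)\ge c-1>b$. □

**Corollary 2.** *For games given in maximal losing form,* IsRough$(a)$ *is* co-NP*-complete for every rational $a>1$. For every rational $\rho\ge1$, approximating $\alpha$ within $\rho$ is* NP*-hard, even for games with $\alpha\le4\rho+4$.*

*Proof.* Use Lemma 6 and Theorem 6 with $b=a$, and then Theorem 6 with $a=2$ and $b=2\rho$. □

A logarithmic factor is possible, with no assumption on $\alpha$.

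**Proposition 2.** *Given a game in maximal losing form with $m=|L^M|$, we can approximate $\alpha$ within $2\lceil\log_2(2m)\rceil$ in polynomial time.*

*Proof.* Put $t=\lceil\log_2(2m)\rceil\ge1+\ln m$. By Theorem 1 we may assume $\alpha>1$. Our test for $P_a$ first checks the bounds on $p$ and the inequalities for $L^M$. The winning coalitions are the sets that meet $N\setminus S$ for every $S\in L^M$. Hence the greedy algorithm for weighted set cover [3] finds a winning coalition whose weight is at most $1+\ln m$ times the minimum. If this weight is less than 1, we return the violated inequality.

Otherwise we accept. Every winning coalition then has weight at least $1/t$, so $p'_i=\min\{1,tp_i\}$ defines an admissible vector with $\lambda(p')\le ta$. Apply Lemma 2, which does not depend on the form, for $a=2,4,8,\dots$. The first acceptance occurs with $a\le2\alpha$, and we output $ta$. □

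The construction of Theorem 6 also applies to the additive measure recently introduced by Einy and Haimanko [4]:
$$\varepsilon^*=\min_{w\ge0,\ w(N)=1}\Bigl(\max_{S\in L}w(S)-\min_{S\in W}w(S)\Bigr).$$
We always have $\varepsilon^*\le1$. The condition $\varepsilon^*\le0$ is rough weightedness, which Theorem 1 tests in polynomial time.

**Corollary 3.** *For every $\sigma\in(0,\frac12)$, distinguishing $\varepsilon^*\le\sigma$ from $\varepsilon^*\ge1-\sigma$ is* co-NP*-hard, both in maximal losing and in minimal winning form.*

*Proof.* Build the game of Theorem 6 with this $\sigma$ and an integer $c\ge2/\sigma$. In the unsatisfiable case, the uniform vector gives $\varepsilon^*\le\sigma$. In the satisfiable case, for every $w$ some colour class has weight at most $1/c$, and the complement of some edge has weight at least $1-1/c$. Thus $\varepsilon^*\ge1-2/c\ge1-\sigma$. Finally, $\varepsilon^*$ is unchanged by duality, and the minimal winning coalitions of the dual game are the edges. □

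## 5 Conclusions

From the minimal winning or the maximal losing coalitions, the polynomial test for weightedness extends to ties at the quota. Unless P = NP, no exact polynomial test exists for any fixed larger tolerance. Beyond that point the two lists differ. For games with bounded $\alpha$, the approximation threshold is 2 from the minimal winning coalitions, while no constant factor is attainable from the maximal losing ones.

Some cases remain open. In minimal winning form, we have not located the boundary of Gap$(a,b)$ when $a$ is an integer greater than 1, or when $a>1$ has fractional part greater than $\frac12$. We do not know whether the factor exactly 2 is attainable in polynomial time for bounded $\alpha$. In maximal losing form, we have not shown that the logarithmic factor of Proposition 2 is necessary.

## References

1. N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.
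2. R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.
3. V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.
4. E. Einy and O. Haimanko. Large player classes and approximately weighted voting. arXiv:2610.08968, 2026.
5. J. Freixas and S. Kurz. On $\alpha$-roughly weighted games. *International Journal of Game Theory*, 43(3):659–692, 2014.
6. J. Freixas, X. Molinero, M. Olsen, and M. Serna. The complexity of testing properties of simple games. arXiv:0803.0404, 2008. Journal version: On the complexity of problems on simple games, *RAIRO Operations Research*, 45(4):295–314, 2011. Our numbering refers to the arXiv version.
7. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
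8. V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. In *Proc. SODA*, 2015. Also ECCC TR14-043.
9. T. Gvozdeva, L. A. Hemaspaandra, and A. Slinko. Three hierarchies of simple games parameterized by "resource" parameters. *International Journal of Game Theory*, 42(1):1–17, 2013.
10. T. Gvozdeva and A. Slinko. Weighted and roughly weighted simple games. *Mathematical Social Sciences*, 61(1):20–30, 2011.
11. T. Hegedüs and N. Megiddo. On the geometric separability of Boolean functions. *Discrete Applied Mathematics*, 66(3):205–218, 1996.
12. F. Hof, W. Kern, S. Kurz, K. Pashkovich, and D. Paulusma. Simple games versus weighted voting games: bounding the critical threshold value. arXiv:1810.08841, 2018.
13. B. Lin. Constant approximating $k$-clique is W[1]-hard. In *Proc. STOC*, 2021.
14. U. N. Peled and B. Simeone. Polynomial-time algorithms for regular set-covering and threshold synthesis. *Discrete Applied Mathematics*, 12(1):57–69, 1985.
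15. A. D. Taylor and W. S. Zwicker. *Simple Games: Desirability Relations, Trading, Pseudoweightings*. Princeton University Press, 1999.
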